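# Bandwidth Enables Classical Surrogates of Quantum Kernel Models on Clustered Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum kernels on many qubits typically fail to generalize unless the $n$-dimensional input is scaled by a bandwidth of order $n^{-1/2}$. Numerical studies of particular circuits suggest that this scaling also makes the kernel classical. In this paper we prove a general theorem to that effect. We consider data drawn from $N$ clusters, each satisfying a Poincaré inequality. The clusters may have arbitrary means and strongly dependent features. Examples are log-concave distributions and the outputs of Lipschitz generative networks. We show that at this bandwidth every layered quantum model of bounded encoding time, with arbitrary entangling blocks and data re-uploading, is reproduced to root-mean-square error $\epsilon$ by a classical program of size $\mathrm{poly}(n,N,1/\epsilon)$. The program is not told which cluster its input came from. A quantum computer can find it from samples, after which training and prediction are classical. We also show that the dependence on $N$ is necessary, that sub-Gaussian tails cannot replace the Poincaré inequality, and that the exponent $1/2$ is sharp. We discuss what room this leaves for quantum advantage.

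## 1 Introduction

Quantum kernel methods embed classical data in quantum states and learn from the overlaps of those states (Havlíček et al., 2019). With a suitable embedding they learn functions that, under cryptographic assumptions, no small classical circuit can even evaluate (Liu et al., 2021). With a generic embedding they learn nothing, because the spectrum of the kernel flattens as qubits are added (Huang et al., 2021; Kübler et al., 2021).

Bandwidth is the standard remedy (Shaydulin & Wild, 2022). Canatar et al. (2023) explained it by solving a product kernel. When the input is multiplied by $c=a/\sqrt n$, the kernel has about $n^l$ eigenvalues of order $n^{-l}$, and about $n^l$ samples suffice to learn the corresponding modes. They observed nearly the same scaling of $c$ for an entangling circuit on real data, and left open whether quantum advantage survives it. Slattery et al. (2023) and Flórez-Ablan et al. (2025) then found numerically that several tuned kernels are close to classical ones.

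A general explanation faces two difficulties. The first is accuracy. At this bandwidth the product kernel is within $O(n^{-1/2})$ of a constant on typical pairs of inputs, so a surrogate must have inverse-polynomial error to reproduce anything that the kernel learns. Taylor expansion reaches such errors only at quasi-polynomial cost. The second difficulty is the data. Features are dependent, and classes form separate clusters. A quantum model might detect high-order correlations that distinguish one class from another and that no small classical circuit can see.

Our main contribution is a proof that this does not happen when each cluster is concentrated (Theorem 1). The size of the surrogate is polynomial in the dimension, the number of clusters and the inverse error. It does not depend on the number of qubits or the complexity of the entangling blocks. The central step is to equip the surrogate for each cluster with a classical test. On every other cluster, either the surrogate is still correct or the test rejects. Two lower bounds (Propositions 3 and 4) show that neither the assumption on the data nor the assumption on the bandwidth can be dropped.

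## 2 Background

**Learning with kernels.** Given a kernel $k$, inputs $x^1,\dots,x^P$, labels $\mathbf y$ and a ridge parameter $\lambda>0$, kernel ridge regression (KRR) predicts
$$f^*(x)=\mathbf k(x)^\top(\mathbf K+\lambda I)^{-1}\mathbf y,$$
where $\mathbf K_{ab}=k(x^a,x^b)$ and $\mathbf k(x)_a=k(x,x^a)$.

**Quantum models with bandwidth.** We consider circuits on any number of qubits of the form
$$U(x)=V_Le^{-icH_L(x)}\cdots V_1e^{-icH_1(x)}V_0,\qquad H_l(x)=\sum_{j=1}^n x_jH_{lj}.\tag{1}$$
The $V_l$ are arbitrary unitaries. The $H_{lj}$ are Hermitian, and need not be local or commute. The *encoding time* is $T=\sum_l\max_j\|H_{lj}\|$. It is constant for the product kernel and for any fixed number of re-uploading layers. It is also constant for a Hamiltonian evolution of fixed duration that is split into a bounded number of groups of terms, whatever the number of Trotter steps.

With $|\psi(x)\rangle=U(x)|0\rangle$, the quantum kernel is $k(x,x')=|\langle\psi(x')|\psi(x)\rangle|^2$. A quantum model is $f(x)=\langle\psi(x)|O|\psi(x)\rangle$ with $\|O\|\le1$. We treat both through *amplitudes* $g(x)=\langle0|U(x)|0\rangle$. The overlap $\langle\psi(x')|\psi(x)\rangle$ is an amplitude in $2n$ variables with encoding time $2T$. After $O$ is dilated to a unitary, $f$ is also an amplitude with encoding time $2T$.

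**Clustered data.** A distribution $\mu$ on $\mathbb R^n$ is *$\sigma$-concentrated* if it satisfies the Poincaré inequality
$$\mathrm{Var}_\mu(h)\le\sigma^2\,\mathbb E_\mu\|\nabla h\|^2\quad\text{for all locally Lipschitz }h.\tag{2}$$
Examples include:

- the uniform distribution on $[-\pi,\pi]^n$, with $\sigma=2$;
- a Gaussian with covariance $\Sigma$, with $\sigma^2=\|\Sigma\|$;
- any $\sigma$-Lipschitz image of a standard Gaussian, a common model of data from a generative network (Seddik et al., 2020);
- any log-concave distribution with covariance $\Sigma$, with $\sigma^2=O(\|\Sigma\|)$, by the recently proved Kannan–Lovász–Simonovits conjecture (see Bizeul et al., 2026).

The property is preserved by products, translations and orthogonal projections. Our data distribution is any mixture of $\sigma$-concentrated *clusters* $p_1,\dots,p_N$. The *strength* of a circuit on such data is
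$$\Lambda=\sigma cT\sqrt n.$$
For constant $\sigma$ and $T$, constant strength is exactly the scaling $c=a/\sqrt n$.

**Classical surrogates.** A surrogate is a classical program made of arithmetic operations and comparisons. Its size is the number of operations. The comparisons in our construction have slack, so polynomially many bits of precision suffice for data of polynomial magnitude.

## 3 Motivating example: no compression without the data

### 3.1 Limitations of Taylor expansion

The amplitude $\cos(n^{-1/2}\sum_jx_j)$ needs degree $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ to reach error $\epsilon$ on standard Gaussian data. At $\epsilon=1/n$ there are superpolynomially many monomials of this degree, so the Taylor coefficients of a general circuit must be compressed.

They can be compressed accurately in Euclidean norm (Lemma B.3), but this is not enough. Consider the product encoding, with
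$$g(x)=\prod_j\cos(x_j/\sqrt n).$$
Its derivative tensors satisfy $\|\nabla^{2r}g(0)\|^2\le(2r-1)!!\,n^{-r}$. A compression with inverse-polynomial error may therefore discard all terms beyond a fixed order. Yet on $\mathcal N(0,sI)$ the term of degree $2r$ tends to $(-s/2)^r/r!$ as $n\to\infty$. The discarded terms cause a constant error.

### 3.2 Averaging enables compression on one cluster

For a polynomial $h$ and a distribution $\mu$, define
$$J_h(x)^2=\sum_{r\ge0}\|\nabla^rh(x)\|^2,\qquad\|h\|_0=J_h(0),\qquad(M_\mu h)(x)=\mathbb E_{y\sim\mu}\,h(x+y).\tag{3}$$
Tensors carry the Euclidean norm of their entries. The operators $M_\mu$ commute with one another. They are invertible on polynomials, because $I-M_\mu$ lowers the degree.

If $\mu$ is 1-concentrated, iterating Eq. 2 gives $\mathbb E_\mu|h|^2\le\|M_\mu h\|_0^2$. So to approximate a polynomial $F$ on $\mu$, we should compress $M_\mu F$ to some $G$ and use $M_\mu^{-1}G$. For Gaussian $\mu$ the last step is Wick ordering. In general it is an expansion in Appell polynomials.

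The resulting surrogate depends on $\mu$. In the example, it is essentially a short expansion of $g$ in powers of $\|x\|^2/n-s$, and it is wrong on a cluster with a different $s$. These two clusters can be told apart by the norm of $x$. Nothing in our assumptions says that clusters can be told apart efficiently in general.

## 4 Effect of bandwidth on classical complexity

### 4.1 Polynomial-size surrogates for bandwidth-equipped models

**Theorem 1.** *For every $\Lambda_0$ there is a constant $C$ with the following property. Let $p_1,\dots,p_N$ be $\sigma$-concentrated distributions on $\mathbb R^n$, let $g$ be an amplitude of strength at most $\Lambda_0$, and let $0<\epsilon<1/2$. Then there is a single classical program $\tilde g$ of size at most $(nN/\epsilon)^C$ such that*
$$\mathbb E_{p_i}|g-\tilde g|^2\le\epsilon^2\qquad\text{for every }i.$$
*Suppose also that the $V_l$ are given as circuits, the normalized $H_{lj}$ are given by block encodings, and the cluster means have norm at most $\sigma\,\mathrm{poly}(n)$. Then a quantum algorithm with samples from each cluster finds $\tilde g$ with probability at least $1-\epsilon$, in time polynomial in $n$, $N$, $1/\epsilon$ and the circuit size.*

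The proof occupies Appendices A–C. We describe here how it avoids identifying the cluster. Take $\sigma=1$, approximate $g$ by a polynomial $F$, and consider two clusters $\mu$ and $\nu$. Let $\mu_t$ and $\nu_t$ be their laws after all but the first $t$ coordinates are set to zero. The operators
$$B_t=M_{\mu_t}M_{\nu_t}^{-1}M_\nu,\qquad t=0,\dots,n,\tag{4}$$
pass from $B_0=M_\nu$ to $B_n=M_\mu$ in small steps. They need not be averages over any probability distribution, but each still yields a classical surrogate $S_t$ with $B_t(S_t-F)\approx0$. Put $Q_t=M_{\nu_t}^{-1}M_\nu(S_t-S_{t-1})$. Then
$$M_{\mu_t}Q_t=B_t(S_t-S_{t-1})\approx0,\qquad\sum_{t=1}^nM_{\nu_t}Q_t=M_\nu(S_n-S_0).\tag{5}$$

By the first identity, every $Q_t$ is tiny on data from $\mu$. By the second, if the surrogate $S_n$ built for $\mu$ fails on $\nu$, then some $Q_t$ is large on average over $\nu$. Finally, $\log J_h$ is 1-Lipschitz for every nonzero polynomial $h$, so concentration turns "large on average" into "large with high probability". Checking that all the $J_{Q_t}$ are small is therefore a valid test for using $S_n$.

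**Corollary 2.** *Theorem 1 also holds for every quantum model $f$, and for the kernel $k$ on all pairs $p_i\otimes p_j$. Suppose that $P$ training points and a test point are drawn independently from any mixture of the clusters, the labels lie in $[-1,1]$, and $0<\lambda\le1$. Then a surrogate kernel of size $\mathrm{poly}(n,N,P,1/\lambda,1/\epsilon)$ reproduces the quantum KRR prediction to within $\epsilon$ with probability at least $1-\epsilon$.*

Nothing is assumed about the target function. Whatever KRR learns with polynomial resources at this bandwidth is computed approximately by a classical program of polynomial size.

### 4.2 Necessity of the assumptions

**Proposition 3.** *Let $m\ge16$, $1\le r\le m/\log_2m$, $n=r2^m$ and $N=(2^m-1)^r$. There are $N$ centered Gaussians on $\mathbb R^n$ with covariances at most $2I$, and a one-layer model $f$ with $T=1$ and $c=n^{-1/2}$, with the following property. Every surrogate of $f$ with root-mean-square error below $n^{-2}/2$ on the uniform mixture takes $\Omega(N)$ bits to describe.*

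This mixture is sub-Gaussian with variance proxy 2, and $N$ can be as large as $n^{\Theta(\log n/\log\log n)}$. Concentration of linear functions of the data is therefore not enough for Theorem 1.

**Proposition 4.** *Let the data be standard Gaussian and $c=n^{-\alpha}$ with $0\le\alpha<1/2$. There is $m=\Theta(n^{(1-2\alpha)/5})$ such that every Boolean function $\chi$ on $m$ bits has a kernel with $T=2$ and the following properties. Its largest eigenvalue is at least $0.49$. Any surrogate with root-mean-square error $0.01$ yields a program, larger by $\mathrm{poly}(n)$ operations, that computes $\chi$ on 99% of inputs.*

For random $\chi$, such a surrogate takes $2^{\Omega(m)}$ bits to describe. For a hard-core bit of the discrete logarithm, the quantum circuit is efficient, and a polynomial-size surrogate would give small classical circuits for that problem. Both propositions are proved in Appendix D.

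## 5 Related Work

Slattery et al. (2023) give numerical evidence against advantage for tuned kernels and list the restriction to a few feature maps as a limitation. Flórez-Ablan et al. (2025) add further experiments and a solvable product model. The review of Tanner et al. (2026) leaves open whether the effect is general. Theorem 1 addresses this for all circuits of the form of Eq. 1, although our surrogate need not be a standard classical kernel. Cerezo et al. (2025) ask the analogous question for models without barren plateaus.

The closest earlier result is that of Lerch et al. (2024). They construct Taylor surrogates for general circuits whose $m$ parameters are independent and uniform on a patch of radius $O(m^{-1/2})$. The cost is polynomial at constant error and quasi-polynomial at inverse-polynomial error. Meyer et al. (2025) study Taylor surrogates near Clifford circuits. Nair & Ferrie (2026) compress Taylor coefficients into tensor trains, leaving the compression error as a problem-dependent quantity. To our knowledge, no earlier work gives polynomial size for general circuits on dependent or clustered data.

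Egginger et al. (2026) simulate the IQP kernel using the product form of its couplings. That kernel is quadratic in the data and falls outside Eq. 1. Our notion of a surrogate follows Schreiber et al. (2023) and Jerbi et al. (2024).

Several tools are borrowed. Iterated Poincaré-type inequalities are standard in higher-order concentration (Adamczak & Wolff, 2015). Lemma B.1 adapts the splitting into creation and annihilation operators used for noncommutative Khintchine inequalities (Haagerup & Pisier, 1993). Lemma B.3 combines tensor-train truncation (Oseledets, 2011) with Nyström sampling (Williams & Seeger, 2001), and its dimension-free bound resembles results on unbounded-width branching programs (Hoza et al., 2021). Eq. 4 is a hybrid argument in the cryptographic sense. The lower bounds build on Bernstein & Vazirani (1997) and Liu et al. (2021).

## 6 Discussion

We have shown that the bandwidth scaling which restores generalization also bounds the classical complexity of a layered quantum model. An advantage based on a predictor that is hard to evaluate, as in Liu et al. (2021), requires such a model to have growing strength or its data to have no decomposition into polynomially many concentrated clusters.

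The theorem has several limitations. It does not exclude an advantage in *finding* the predictor, since the construction uses a quantum computer once and the $V_l$ may encode hard computations. The algorithm needs samples sorted by cluster, as is the case when the clusters are the classes, although the existence statement does not. A long sequence of noncommuting single-feature gates counts as many layers and can have a large encoding time. Finally, our exponent is $C=\exp(O(\Lambda_0\log\log\Lambda_0))$ for large $\Lambda_0$, so the construction is not practical. The optimal dependence on the strength remains open.

## A Polynomials on Concentrated Data

In Appendices A–C we rescale $x$ so that $\sigma=1$, and "concentrated" means 1-concentrated. Implicit constants may depend on $\Lambda_0$. We use the following consequence of Eq. 2 (Bobkov & Ledoux, 1997): every real 1-Lipschitz function $\varphi$ satisfies
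$$\mathbb E\,e^{\varphi-\mathbb E\varphi}\le3.\tag{A.1}$$
In particular, all moments are finite.

**Lemma A.1.** *Let $\mu,\mu'$ be concentrated and let $h\ne0$ be a complex polynomial of degree at most $D$.*

*(a) $\mathrm{Var}_\mu h\le\sum_{r\ge1}\|\mathbb E_\mu\nabla^rh\|^2$. Hence $\mathbb E_\mu|h|^2\le\|M_\mu h\|_0^2$ and $\mathbb E_\mu J_h^2\le(D+1)\|M_\mu h\|_0^2$.*

*(b) $\Pr_\mu[J_h\le\tau]\le9\tau/\|M_\mu h\|_0$ for all $\tau>0$.*

*(c) If $x\sim\mu$ and $x'\sim\mu'$ can be coupled with $\mathbb E\|x-x'\|\le\rho$, then $\|M_{\mu'}h\|_0\le3e^\rho\sqrt{D+1}\,\|M_\mu h\|_0$.*

*Proof.* Applying Eq. 2 entrywise gives
$$\mathbb E\|\nabla^rh\|^2\le\|\mathbb E\nabla^rh\|^2+\mathbb E\|\nabla^{r+1}h\|^2.$$
Iterate until the derivatives vanish. Since $\nabla^r(M_\mu h)(0)=\mathbb E_\mu\nabla^rh$, this proves (a).

The highest nonzero derivative of $h$ is constant, so $J_h>0$ everywhere. By Cauchy–Schwarz,
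$$\|\nabla J_h^2\|\le2\sum_r\|\nabla^rh\|\,\|\nabla^{r+1}h\|\le2J_h^2.$$
Thus $\log J_h$ is 1-Lipschitz. Write $\bar J_\mu=\exp(\mathbb E_\mu\log J_h)$. Jensen's inequality, Eq. A.1 and (a) give
$$\|M_\mu h\|_0\le\mathbb E_\mu J_h\le3\bar J_\mu,\qquad\mathbb E_\mu J_h^{-1}\le3/\bar J_\mu,\qquad\bar J_\mu\le\sqrt{D+1}\,\|M_\mu h\|_0.$$
Markov's inequality for $J_h^{-1}$ proves (b). The Lipschitz property gives $\bar J_{\mu'}\le e^\rho\bar J_\mu$, which proves (c). ∎

## B Expansion of a Circuit into Words

A *letter* is a matrix-valued function $A(x)=n^{-1/2}\sum_jx_jA_j$ with all $\|A_j\|\le1$. The adjoint of a letter is a letter, and so is its product with a fixed contraction. A *word* of length $r$ is
$$w(x)=\langle u|A^{(r)}(x)\cdots A^{(1)}(x)|v\rangle,\qquad\|u\|,\|v\|\le1.$$
Its coefficient tensor has entries $n^{-r/2}\langle u|A^{(r)}_{j_r}\cdots A^{(1)}_{j_1}|v\rangle$. The norm of this tensor is the root mean square of the matrix elements over uniform indices, so it is at most 1.

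We call $w/r!$ a *normalized word*. Its $r$th derivative is the symmetrization of the coefficient tensor. Hence $\|w/r!\|_0\le1$, and for two words of length $r$, $\|(w-w')/r!\|_0$ is at most the distance between their tensors.

### B.1 Moments

**Lemma B.1.** *Let $a$ be a fixed vector plus a sum of $\ell$ independent concentrated vectors, and put $\beta=\ell+\|\mathbb Ea\|$. For any letters and any $\|v\|\le1$,*
$$\big(\mathbb E\|A^{(r)}(a)\cdots A^{(1)}(a)v\|^2\big)^{1/2}\le(3r+\beta)^r.\tag{B.1}$$
*Consequently, a normalized word $h$ of length $r$ satisfies $(\mathbb EJ_h(a)^2)^{1/2}\le e^{3r+\beta}$.*

*Proof.* A concentrated vector $y$ has covariance at most $I$, so $\sum_j|\mathrm{Cov}(y_j,h)|^2\le\mathrm{Var}\,h$. Apply this to each random summand $y$ of $a$ and the polynomial $\mathbb E[h(a)\mid y]$. Lemma A.1(a) and the triangle inequality give
$$\sum_j|\mathrm{Cov}(a_j,h(a))|^2\le\ell^2\sum_{s\ge1}\|\mathbb E\nabla^sh(a)\|^2.\tag{B.2}$$

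For a vector-valued polynomial $\phi$, put $\phi_s=\mathbb E\nabla^s\phi(a)$ and $\mathcal N(\phi)^2=\sum_s2^s\|\phi_s\|^2$. For a letter $A$, the product rule gives
$$(A\phi)_s=A(\mathbb Ea)\phi_s+n^{-1/2}\sum_jA_j\,\mathrm{Cov}(a_j,\nabla^s\phi(a))+Z_s,$$
where $Z_s$ collects the $s$ terms in which one derivative falls on $A$. The three parts are bounded as follows.

- The first has norm at most $\|\mathbb Ea\|\,\|\phi_s\|$.
- By Cauchy–Schwarz and Eq. B.2 applied entrywise, the second has squared norm at most $\ell^2\sum_{s'>s}\|\phi_{s'}\|^2$.
- The third has norm at most $s\|\phi_{s-1}\|$, because $n^{-1}\sum_j\|A_j\xi\|^2\le\|\xi\|^2$.

Since $\sum_{s<s'}2^s\le2^{s'}$, we obtain
$$\mathcal N(A\phi)\le\big(\beta+\sqrt2(\deg\phi+1)\big)\mathcal N(\phi).$$
The squared norm in Eq. B.1 is a word of length $2r$. Applying the last inequality $2r$ times bounds its mean by $(\beta+2\sqrt2r)^{2r}$, which proves Eq. B.1.

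For the last claim, $\nabla^sh(a)$ is $1/r!$ times a sum of $r!/(r-s)!$ tensors. In each tensor, $s$ letters carry open indices and the other $r-s$ are evaluated at $a$. Apply Eq. B.1 for each value of the open indices. This bounds the root-mean-square norm of $\nabla^sh(a)$ by $(3r+\beta)^{r-s}/(r-s)!$. Now sum over $s$. ∎

### B.2 Polynomial approximation

The Taylor series of an amplitude need not converge in $L_2$ on data with exponential tails. We instead truncate short pieces of the circuit at increasing orders.

**Lemma B.2.** *Let $g$ have strength $\Lambda\le\Lambda_0$, take any point as the origin, and let $\rho\ge1$ and $0<\eta<1$. There is a polynomial $F$ of degree at most $D=O(\rho+\log(1/\eta))$ such that $\mathbb E_\nu|g-F|^2\le\eta$ for every concentrated $\nu$ with $\|\mathbb E_\nu x\|\le\rho$. Moreover, $F=\mathbb E[\gamma h]$, where $h$ is an efficiently samplable normalized word with Hermitian letters and $|\gamma|\le e^{O(D)}$.*

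*Proof.* In the interaction picture with respect to the circuit at the chosen origin,
$$g(x)=\langle u|\,\mathcal T\exp\Big(-i\int_0^\Lambda A_s(x)\,ds\Big)|v\rangle.$$
Here $A_s$ is a Hermitian letter: a normalized layer Hamiltonian, conjugated by the circuit at the origin run up to time $s$.

Divide $[0,\Lambda]$ into $q=\lceil36\Lambda\rceil$ equal slices, with propagators $U_i$. Let $\tilde U_i$ consist of the terms of the Dyson series of $U_i$ of degree below $D_i$. Put $\phi_i=\tilde U_i\cdots\tilde U_1v$ and $d_i=D_1+\dots+D_i$. The degree-$r$ part of $\phi_i$ is an integral of products of $r$ letters over a set of times of volume at most $\Lambda^r/r!$.

By Duhamel's formula, $U_i-\tilde U_i$ is an integral of volume at most $36^{-D_i}/D_i!$. Each integrand applies $D_i$ letters and then a unitary. We use Eq. B.1 together with
$$(3s+1+\rho)^s\le9^ss!\,e^{1+\rho},\qquad(r+D_i)!\le2^{r+D_i}r!\,D_i!.$$
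This gives
$$\|(U_i-\tilde U_i)\phi_{i-1}\|_{L_2(\nu)}\le e^{1+\rho}2^{-D_i}\sum_{r\le d_{i-1}}(18\Lambda)^r\le e^{1+\rho}2^{-D_i}(1+18\Lambda)^{d_{i-1}}.$$
Choose each $D_i$ in turn as the least integer for which the right side is at most $\sqrt\eta/q$. Then
$$d_i\le\big(1+\log_2(1+18\Lambda)\big)d_{i-1}+O(\rho+\log(q/\eta)),$$
so $D=d_q$ has the stated size.

Set $F=\langle u|\phi_q\rangle$. We have $g-F=\sum_i\langle u|U_q\cdots U_{i+1}(U_i-\tilde U_i)\phi_{i-1}\rangle$, and the $U_i$ are unitary, so the total error is at most $\sqrt\eta$.

To sample $F$, choose $r\in\{0,\dots,D\}$ uniformly and sort $r$ uniform times in $[0,\Lambda]$. Take $\gamma=(D+1)(-i\Lambda)^r$ if each slice $i$ contains fewer than $D_i$ of the times, and $\gamma=0$ otherwise. ∎

### B.3 Compression

For a word of length $r$ and an index string $\mathbf j$, let $v_t(\mathbf j)=A^{(t)}_{j_t}\cdots A^{(1)}_{j_1}v$.

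**Lemma B.3.** *For every word of length $r$ and $0<\delta<1$, there is a word with matrices of dimension $\mathrm{poly}(r,1/\delta)$ whose coefficient tensor is within $\delta$ of the original. With probability at least $1-\delta$, it can be computed from $\mathrm{poly}(n,r,1/\delta)$ overlaps $\langle v_t(\mathbf j)|v_t(\mathbf j')\rangle$ and $\langle u|v_r(\mathbf j)\rangle$, each known to inverse-polynomial accuracy.*

*Proof.* Draw $m$ uniform index strings, and let $\Phi_t$ have the corresponding vectors $v_t/\sqrt m$ as columns. Then $\hat\rho_t=\Phi_t\Phi_t^\dagger$ is an empirical mean for $\rho_t=\mathbb E_{\mathbf j}v_tv_t^\dagger$. Computing the variance in Frobenius norm gives $\mathbb E\|\rho_t-\hat\rho_t\|\le\kappa$, where $\kappa=m^{-1/2}$. Define the contractions
$$E_t=\Phi_t(\Phi_t^\dagger\Phi_t+\kappa)^{-1/2},\qquad\Pi_t=E_tE_t^\dagger=\hat\rho_t(\hat\rho_t+\kappa)^{-1}.$$

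Insert $\Pi_t$ after the $t$th letter, for every $t$. The change in a matrix element telescopes into the $r$ terms
$$\langle u|\Pi_rA^{(r)}_{j_r}\cdots\Pi_{t+1}A^{(t+1)}_{j_{t+1}}(I-\Pi_t)|v_t(\mathbf j)\rangle.$$
The vector to the left of $I-\Pi_t$ has norm at most 1 and is independent of $j_1,\dots,j_t$. So the mean square of this term over $\mathbf j$ is at most
$$\|(I-\Pi_t)\rho_t(I-\Pi_t)\|\le\|\rho_t-\hat\rho_t\|+\max_{s\ge0}\frac{\kappa^2s}{(s+\kappa)^2}=\|\rho_t-\hat\rho_t\|+\frac\kappa4.$$
The expected squared distance between the tensors is therefore at most $5r^2\kappa/4$. By Markov's inequality, a polynomial $m$ suffices.

The new word has matrices $E_t^\dagger A_j^{(t)}E_{t-1}$, with $E_0=v$, and final vector $E_r^\dagger u$. These are functions of the stated overlaps. Errors of size $\zeta\le\kappa/2$ in the overlaps change them by $O(\zeta/\kappa^2)$ in operator norm. Dividing by $1+O(\zeta/\kappa^2)$ makes them contractions again, and the tensor changes by $O((r+1)\zeta/\kappa^2)$. ∎

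## C Construction of the Surrogate

Let $\eta$ be a sufficiently small constant times $\epsilon^3/N^2$. Below, "polynomial" means $(nN/\epsilon)^{O(1)}$. For each cluster $\mu$ we construct a bounded function $\tilde g_\mu$ and a test $\mathcal T_\mu$, both of polynomial size, such that
$$\Pr_\mu[\mathcal T_\mu\text{ rejects}]=O(N\eta),\qquad\mathbb E_\nu\big[\mathbf 1\{\mathcal T_\mu\text{ accepts}\}\,|g-\tilde g_\mu|^2\big]=O(\eta)\tag{C.1}$$
for every cluster $\nu$. These averages include random seeds, which we fix at the end.

### C.1 Near and far clusters

Estimate every cluster mean to within distance 1. Polynomially many samples suffice, since the covariances are at most $I$. Fix $\mu$, move the origin to its estimated mean, and put $R=2+2\log(3/\eta)$. Call $\nu$ *near* if its estimated mean has norm at most $R$, and *far* otherwise.

For each far $\nu$, let $e$ be the unit vector along its estimated mean. The test $\mathcal T_\mu$ rejects if $\langle e,x\rangle>R/2$. By Eq. A.1, this happens with probability at most $\eta$ under $\mu$ and at least $1-\eta$ under $\nu$.

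Lemma B.2 with $\rho=R+1$ gives one polynomial $F$ with $\mathbb E_\nu|g-F|^2\le\eta$ for all near $\nu$. We may take its degree bound to satisfy $R\le D=O(\log(1/\eta))$. Thus $e^{O(D)}$ is polynomial. From now on, all polynomials have degree at most $D$.

### C.2 Computing with averaging operators

Write $x_{\le t}$ for $x$ with all but its first $t$ coordinates set to zero, and $\nu_t$ for its law under $\nu$. Each $\nu_t$ is concentrated. Call an operator $B$ *admissible* if it is a product of at most three factors $M_{\nu_t}^{\pm1}$, where the near cluster and the index $t$ may vary between factors.

Write $M_{\nu_t}$ as translation by its estimated mean times an averaging operator $M'$ whose distribution has mean of norm at most 1. Since $(I-M')^{D+1}=0$,
$$M'^{-1}=\sum_{\ell=0}^D(-1)^\ell\binom{D+1}{\ell+1}M'^\ell.$$
So every admissible operator has an efficiently samplable representation
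$$(Bh)(x)=\mathbb E[\gamma\,h(x+a)],\qquad|\gamma|\le8^{D+1}.\tag{C.2}$$
Conditional on the sampled powers $\ell$, the vector $a$ satisfies the hypothesis of Lemma B.1 with $\beta\le6D+3R\le9D$. If $x$ is an independent draw from some $\nu_t$ with $\nu$ near, then $x+a$ satisfies it with $\beta\le11D$.

Call a polynomial *explicit* if it is a linear combination of polynomially many normalized words, with polynomially bounded coefficients and given matrices of polynomial dimension.

**Lemma C.1.** *For admissible $B$ and inverse-polynomial $\delta$, there is an explicit $G$ with $\|G-BF\|_0\le\delta$. Under the algorithmic hypotheses of Theorem 1, it can be found in quantum polynomial time with any inverse-polynomial failure probability.*

*Proof.* By Lemma B.2 and Eq. C.2, $BF$ is an average, with weights of size $e^{O(D)}$, of polynomials $z\mapsto w(a+z)/r!$. Expand each letter of $w$ as $A(a)+A(z)$. For an integer $b$, put $\Theta=28D+6b$, and replace each factor $A(a)$ by the matrix $\bar A(a)$ obtained by clipping its eigenvalues to $[-\Theta,\Theta]$. The spectral theorem gives
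$$\|(A(a)-\bar A(a))\xi\|\le\Theta^{-b}\|A(a)^{b+1}\xi\|.$$

Consider a term with $s$ factors $A(z)$, and fix their indices. Replace the other $r-s$ factors one at a time, starting with the last one applied. At each step the later factors have norm at most $\Theta$, and the earlier ones are still letters. Since $3(D+b)+11D=\Theta/2$, Eq. B.1 bounds the $L_2$ error of each step by $2^{-b}\Theta^{r-s}$. The coefficient tensor of the term therefore changes by at most $D2^{-b}\Theta^{r-s}$ in root mean square.

There are $\binom rs$ such terms, and each enters $\|\cdot\|_0$ with a factor of at most $s!/r!$. So the mean error in $\|\cdot\|_0$ is at most
$$D2^{-b}\sum_{s\le r}\frac{\Theta^{r-s}}{(r-s)!}\le D2^{-b}12^De^{\Theta/12}=e^{O(D)}(\sqrt e/2)^b.$$
Some $b=O(D+\log(1/\delta))$ makes the resulting error in $BF$ at most $\delta/3$.

Each $\bar A(a)/\Theta$ is a contraction. The clipped expression is therefore an average of normalized words in $z$, with weights at most $\Gamma=e^{O(D)+\Theta}$, which is polynomial. The empirical mean of $m$ of these has expected squared error at most $\Gamma^2/m$ in the Hilbert norm $\|\cdot\|_0$. A polynomial $m$ gives error $\delta/3$ with the required probability. Compress each sampled word by Lemma B.3 to error at most $\delta/(3\Gamma)$, with a failure probability small enough for a union bound. This gives $G$.

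For the algorithm, the overlaps in Lemma B.3 are matrix elements of products of contractions, and Hadamard tests estimate them from block encodings. The circuit at the origin is implemented by Hamiltonian simulation. The matrix $A(a)$ has a block encoding with normalization at most $\|a\|$, which is polynomial with the required probability. Clipping is odd and Lipschitz, so odd polynomials of polynomial degree approximate it to inverse-polynomial accuracy. Singular value transformation (Gilyén et al., 2019) applies any real odd polynomial bounded by 1 on $[-1,1]$ to a block-encoded Hermitian matrix, at cost linear in the degree. This implements $\bar A(a)/\Theta$. ∎

**Lemma C.2.** *Let $Q$ be a sum of at most two terms $BG$, with $B$ admissible and $G$ explicit. Let $x\sim\nu_t$ for a near $\nu$, and let $\tau$ be inverse polynomial. There are randomized classical programs of polynomial size, not depending on the law of $x$, that*

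*(a) estimate $Q(x)$ with mean squared error at most $\eta$;*

*(b) accept if $J_Q(x)\le\tau$ and reject if $J_Q(x)>4\tau$, except with probability $\eta/n$ over $x$ and the seed.*

*Proof.* Replace each expectation in Eq. C.2 by an empirical mean over $m$ draws, obtaining a polynomial $\hat Q$. By Lemma B.1,
$$\mathbb E\,J_{Q-\hat Q}(x)^2\le(nN/\epsilon)^{O(1)}/m.$$
This proves (a). For polynomial $m$, it also gives $|J_Q(x)-J_{\hat Q}(x)|\le\tau/2$ except with probability $\eta/(2n)$.

It remains to estimate $J_{\hat Q}(x)$. Let $h_r(z)$ be the degree-$r$ part of $z\mapsto\hat Q(x+z)$, which is computed by interpolation along the line through $x$ in direction $z$. For a standard complex Gaussian vector $z$, the variable
$$Y=\sum_rr!\,|h_r(z)|^2$$
has mean $J_{\hat Q}(x)^2$. Gaussian hypercontractivity states that $\|h\|_4\le3^{r/2}\|h\|_2$ for polynomials of degree $r$ (Janson, 1997). Hence $(\mathbb EY^2)^{1/2}\le3^D\,\mathbb EY$. Averaging $O(9^Dn/\eta)$ copies of $Y$ estimates $J_{\hat Q}(x)$ to relative error $1/3$, except with probability $\eta/(2n)$. Accept if the estimate is at most $2\tau$. ∎

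### C.3 The test for a near cluster

Put
$$\Xi=3e^{R+2}\sqrt{D+1},\qquad\tau=\frac{\eta^2}{n},\qquad\delta=\frac{\tau\sqrt\eta}{2\Xi^2\sqrt{n(D+1)}}.$$
Then $\Xi$, $1/\tau$ and $1/\delta$ are polynomial.

Fix a near cluster $\nu$, possibly $\mu$ itself, and define $B_t$ by Eq. 4. Lemma C.1 gives explicit $G_t$ with $\|G_t-B_tF\|_0\le\delta$. Since $B_n=M_\mu$, we use the same $G_n$ for all $\nu$. Set $S_t=B_t^{-1}G_t$, so that
$$\|B_t(S_t-F)\|_0\le\delta.\tag{C.3}$$
Let $\tilde g_\mu$ be the estimate of $S_n$ from Lemma C.2(a), with real and imaginary parts clipped to $[-1,1]$. Clipping cannot increase the distance to $g$, and it ensures $|g-\tilde g_\mu|\le3$.

The polynomials of Eq. 5 simplify to
$$Q_t=M_{\mu_t}^{-1}G_t-M_{\nu_t}^{-1}M_{\nu_{t-1}}M_{\mu_{t-1}}^{-1}G_{t-1},$$
so Lemma C.2 applies to them. For every near $\nu$ and every $t=1,\dots,n$, the test $\mathcal T_\mu$ runs the program of Lemma C.2(b) for $Q_t$ at the point $x_{\le t}$. It accepts if none of these checks, and none of the checks for far clusters, rejects.

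**The test accepts its own cluster.** Under either $\mu$ or $\nu$,
$$\mathbb E\|x_{\le t}-x_{\le t-1}\|=\mathbb E|x_t|\le R+2.$$
By Lemma A.1(c), each of the two factors in
$$B_tB_{t-1}^{-1}=\big(M_{\mu_t}M_{\mu_{t-1}}^{-1}\big)\big(M_{\nu_{t-1}}M_{\nu_t}^{-1}\big)$$
has operator norm at most $\Xi$ with respect to $\|\cdot\|_0$. Together with Eq. C.3, this gives
$$\|M_{\mu_t}Q_t\|_0=\|B_t(S_t-S_{t-1})\|_0\le\delta+\Xi^2\delta\le2\Xi^2\delta.$$
By Lemma A.1(a) and Markov's inequality,
$$\Pr_\mu[J_{Q_t}(x_{\le t})>\tau]\le(D+1)(2\Xi^2\delta/\tau)^2=\eta/n.$$
A union bound over $t$ and over all clusters proves the first part of Eq. C.1.

**The test rejects a cluster on which the surrogate fails.** If $\mathbb E_\nu|S_n-F|^2\le\eta$, then $\mathbb E_\nu|g-\tilde g_\mu|^2\le9\eta$ by the triangle inequality, and the second part of Eq. C.1 holds.

Otherwise, Lemma A.1(a) gives $\|M_\nu(S_n-F)\|_0>\sqrt\eta$. Eq. C.3 at $t=0$ gives $\|M_\nu(S_0-F)\|_0\le\delta\le\sqrt\eta/2$. By the second identity in Eq. 5, some $t$ therefore has
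$$\|M_{\nu_t}Q_t\|_0\ge\frac{\sqrt\eta}{2n}.$$
For this $t$, Lemma A.1(b) gives
$$\Pr_\nu[J_{Q_t}(x_{\le t})\le4\tau]\le\frac{72n\tau}{\sqrt\eta}\le72\eta.$$
So $\mathcal T_\mu$ accepts with probability $O(\eta)$ under $\nu$, as it also does under every far cluster. Since $|g-\tilde g_\mu|\le3$, the second part of Eq. C.1 follows.

### C.4 Proofs of Theorem 1 and Corollary 2

On input $x$, the program $\tilde g$ returns $\tilde g_\mu(x)$ for the first cluster $\mu$ whose test accepts. It returns 0 if no test accepts. For every cluster $\nu$,
$$\mathbb E_\nu|g-\tilde g|^2\le\Pr_\nu[\mathcal T_\nu\text{ rejects}]+\sum_\mu\mathbb E_\nu\big[\mathbf 1\{\mathcal T_\mu\text{ accepts}\}\,|g-\tilde g_\mu|^2\big]=O(N\eta).$$
The sum over $\nu$ is $O(N^2\eta)\le\epsilon^3/2$. Draw the seeds once and store them in the program. By Markov's inequality, with probability at least $1-\epsilon/2$ all $N$ mean squared errors are at most $\epsilon^2$.

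The mean estimates and the at most $N^2(n+1)$ calls to Lemma C.1 can be made to succeed together with probability $1-\epsilon/2$. This proves the algorithmic statement. The existence statement follows from the same construction with exact overlaps, which needs no assumption on the $V_l$ or the means. ∎

For Corollary 2, a model is an amplitude of strength $2\Lambda$. The overlap is an amplitude of strength $2\sqrt2\Lambda$ on the $N^2$ concentrated clusters $p_i\otimes p_j$. Taking its squared modulus increases the error by a factor of at most 3.

Let $\tilde k$ have root-mean-square error $\epsilon_0$, and form $\tilde{\mathbf K}$ and $\tilde{\mathbf k}(x)$ from it, setting the diagonal of $\tilde{\mathbf K}$ to its true value 1. Then
$$\mathbb E\big[\|\mathbf K-\tilde{\mathbf K}\|_F^2+\|\mathbf k(x)-\tilde{\mathbf k}(x)\|^2\big]\le P^2\epsilon_0^2.$$
With probability at least $1-\epsilon$, both norms are at most $\Delta=P\epsilon_0/\sqrt\epsilon$. If $\Delta\le\lambda/2$, the resolvent identity shows that the two predictions differ by at most $2\sqrt P\Delta/\lambda+2P\Delta/\lambda^2$. The choice $\epsilon_0=\lambda^2\epsilon^{3/2}/(4P^2)$ completes the proof. ∎

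## D Lower Bounds

### D.1 Proof of Proposition 3

Divide $x$ into $r$ blocks $x^i$, each indexed by $\{0,1\}^m$, and let $\hat x^i$ be the orthonormal Hadamard transform of block $i$. Clusters are labeled by tuples $a=(a_1,\dots,a_r)$ of nonzero $m$-bit strings. In cluster $a$, the coordinates $\hat x^i_y$ are independent centered Gaussians with variance $1+(-1)^{a_i\cdot y}$.

Give each block $m$ qubits. Apply Hadamard gates, then $\exp(-ic\sum_bx^i_bZ^b)$, then Hadamard gates again, where $Z^b$ is the Pauli-$Z$ string supported on $b$. All blocks together form one layer with $T=1$. Since $c2^{m/2}=r^{-1/2}$, outcome $b$ in block $i$ has amplitude
$$2^{-m}\sum_y(-1)^{b\cdot y}e^{-i\hat x^i_y/\sqrt r}.$$
For $b\ne0$, its mean is $-\theta\,\mathbf 1\{b=a_i\}$, where
$$\theta=\tfrac12(1-e^{-1/r})\ge\frac1{4r}\ge\frac1m.$$
Its variance $s$ depends neither on $b$ nor on $a_i$. So the outcome has mean probability $\theta^2\mathbf 1\{b=a_i\}+s$.

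For $\chi\in\{\pm1\}^N$, let $O$ be diagonal, with entry $\chi(b_1,\dots,b_r)$ when every $b_i\ne0$ and entry 0 otherwise. The vector of cluster means of the resulting model $f_\chi$ is
$$(\theta^2I+s\mathbf 1\mathbf 1^\top)^{\otimes r}\chi.$$
Every eigenvalue of this matrix is at least $\theta^{2r}\ge m^{-2r}\ge n^{-2}$.

By the Gilbert–Varshamov bound, there are at least $e^{N/8}$ sign vectors at pairwise Hamming distance at least $N/4$. By Jensen's inequality, their models are pairwise at least $n^{-2}$ apart in $L_2$ of the mixture. Surrogates with error below $n^{-2}/2$ must be distinct, so one of them takes $\Omega(N)$ bits to describe. ∎

### D.2 Proof of Proposition 4

Take $m$ disjoint blocks of $\lfloor n/m\rfloor$ features. Give each block $d$ qubits in the state $|+\rangle$, where $d$ is odd and is about $C_0m^2$ for a large constant $C_0$. For a feature $j$ in block $i$, let $H_j$ be the average of the Pauli $Y$ operators on that block's qubits.

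The layer $E(x)=e^{-ic\sum_jx_jH_j}$ applies $e^{-i\varphi_iY}$ to each qubit of block $i$, where $\varphi_i$ is $c/d$ times the sum of the features in the block. Choose $m=\Theta((c^2n)^{1/5})$ small enough that $\mathrm{Var}\,\varphi_i\ge1$. Then $\varphi_i\bmod\pi$ has a density bounded by an absolute constant. The bits $b_i(x)=\mathbf 1\{\sin2\varphi_i>0\}$ are independent and uniform.

Each qubit of block $i$ reads 1 with probability $(1+\sin2\varphi_i)/2$. By Hoeffding's inequality, the majority of the block differs from $b_i(x)$ with probability at most $\exp(-d\sin^2(2\varphi_i)/2)$. The mean of this bound over $x$ is $O(d^{-1/2})$.

The feature map applies $E(x)$, writes $\chi$ of the $m$ majorities into one more qubit, and applies $E(x)^\dagger$. Its state has mean squared distance $O(m/\sqrt d)$ from $|+\rangle^{\otimes md}|\chi(b(x))\rangle$. For large $C_0$, the kernel is therefore within $0.01$ in $L_2$ of
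$$k_\chi(x,x')=\mathbf 1\{\chi(b(x))=\chi(b(x'))\}.$$
The integral operator of $k_\chi$ has trace 1 and rank at most 2. So the largest eigenvalue of the quantum kernel is at least $0.49$.

A surrogate with error $0.01$ is within $0.02$ of $k_\chi$. For some fixed $x'$, thresholding it at $1/2$ recovers $\chi(b(x))$, up to a fixed negation, with error probability at most $4(0.02)^2<0.01$. Given a uniform string $b$, draw a Gaussian $x$ and negate the blocks in which $b_i(x)\ne b_i$. The result is standard Gaussian and satisfies $b(x)=b$. Fixing the best draw gives the required program. ∎
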